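# Learning NetKAT Networks with Tame Traffic from Ingress Probes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning can build NetKAT models of closed-box networks. The existing algorithms need an equivalence oracle, and their only known bounds are exponential in the header length. This paper gives a learner that needs no equivalence oracle. It applies to stateless networks whose transfer function is a symbolic packet program (SPP), including networks that rewrite headers and multicast. The learner injects packets only at the ingress and observes their full traces. It returns one circuit per hop, and these circuits predict the traces of all but an $\varepsilon$ fraction of a known traffic distribution. The running time is polynomial in the header length, the number of hops, the size of the SPP, the number of copies of a packet, $1/\varepsilon$, and a parameter $\kappa$. This parameter measures how well the load at each hop can be bounded from above by a small symbolic object, which the learner is not told. We also prove three limits. Assuming pseudorandom functions in $\mathsf{NC}^1$, efficient learners need $\Omega(\kappa)$ probes, and the result fails for automata with hidden states. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the circuits cannot be replaced by SPPs.

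## 1 Introduction

A network verifier is only as good as the model it is given. Moeller, Ferreira, Lu, Foster, and Silva [18] proposed to obtain such models by experiment, and developed active learning algorithms for NetKAT [2]. Their motivating question is whether a network can be reconstructed by sending it packets and watching what happens to them.

Two gaps separate their algorithms from this goal. The first is efficiency. With $h$ header bits there are $2^h$ packets. Their canonical learner enumerates all of them, and their symbolic learners are only shown to terminate. The second is the equivalence oracle of Angluin's framework [3], which a closed-box network does not provide.

The main difficulty lies in the composition of hops. A single hop is a decision diagram, and decision diagrams can be learned when they can be queried freely [14]. An interior hop, however, sees only the packets that earlier hops deliver to it. To query it, the learner must find an ingress packet that will be turned into the packet it wants. The earlier hops filter and rewrite, and they are themselves known only approximately. Losing even a constant factor per hop, in accuracy or in success probability, makes the cost exponential in the number of hops.

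This paper identifies a condition under which no such loss occurs. We call traffic *tame* if its load at every hop lies below a function of small mass with a small symbolic description. The load itself may have no small description, and the learner is not given the bounding function. Our main result is as follows.

> A stateless network can be learned from the traces of ingress packets, up to error $\varepsilon$ under a known traffic distribution, in time polynomial in its symbolic size, depth and fan-out, in $1/\varepsilon$, and in the tameness parameter $\kappa$ of its traffic (Theorem 6.2).

The setting differs from that of [18] in three ways. A probe reveals more than a Boolean membership query, there is no equivalence oracle, and the model is approximate and is given by circuits. The contributions are the following.

- **A measure of traffic complexity**: We define $\kappa$. It is polynomial when the loads have small decision diagrams. For suitable simple ingress distributions, it is also polynomial when the network uses few rewrite patterns, or when rewriting merges few packets (Section 3).
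- **Two subroutines**: The first learns one hop from partial access, together with an upper bound on its load (Section 4). The second uses these upper bounds to steer packets through all earlier hops by a backtracking random walk (Section 5).
- **A polynomial-time network learner**: The success probability of the walk measures the load up to a factor that does not depend on how loose the earlier bounds were. This lets us alternate the two subroutines while errors only add up (Section 6).
- **Limits**: Under standard assumptions, a polynomial dependence on $\kappa$, the absence of hidden state, and a model richer than per-hop SPPs are each necessary (Section 7).

The subroutines build on known techniques for tensor trains and for sampling, which are credited in Section 9. Proofs not given in the text are in the appendix.

## 2 Background on NetKAT Networks

A packet assigns a bit string to each of finitely many ordered fields. Concatenating the fields identifies the set of packets with $\mathsf{Pk}=\{0,1\}^h$. NetKAT programs are built from tests $f=v$ and $f\neq v$, assignments $f\leftarrow v$, union, sequencing, iteration, and the primitive $\mathsf{dup}$, which records the current packet in the trace.

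A dup-free program denotes a relation on packets. An SPP [19] represents such a relation by an acyclic diagram that visits the fields in order. A node for field $f$ lists some constants, its *keys*. Given a pair $(\alpha,\beta)$, it selects at most one child. The choice depends only on which key, if any, equals $\alpha.f$, on which key equals $\beta.f$, and on whether $\alpha.f=\beta.f$. Skipped fields must be unchanged. The pair is in the relation if it reaches the leaf $\top$. The *size* of an SPP is its number of nodes plus its number of keys, with shared nodes counted once.

### 2.1 Encoding Networks

A stateless network is a program $p_{\rm in}\cdot(p\cdot\mathsf{dup})^\star$. Here $p_{\rm in}$ is the ingress predicate, and the *transfer function* $p$ is the routing policy followed by the topology. The location of a packet is stored in its fields. An egress predicate can be applied to the traces afterwards, so we omit it.

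We assume that $p$ has an SPP of size at most $s$. We write $R(\alpha,\beta)\in\{0,1\}$ for its relation, $R(\alpha)$ for the set of successors of $\alpha$, and $R^j(\alpha)$ for the packets reachable in exactly $j$ hops. A *path* of length $j$ is a sequence $(\alpha_0,\dots,\alpha_j)$ with $\alpha_i\in R(\alpha_{i-1})$. The paths from ingress packets correspond exactly to the traces of the program.

We fix a horizon $d\ge1$ and a *fan-out* bound $N\geq1$. Every packet has at most $N$ successors, and every ingress packet has at most $N$ paths of each length $j\le d$. Unicast networks have $N=1$.

### 2.2 The Probing Teacher

We use the packet-to-traces interface that [18, Section 8] suggests for closed-box networks.

**Definition 2.1 (Probing Interface).** For an ingress packet $x$, the query $\mathsf{probe}(x)$ returns all paths of length at most $d$ that start at $x$.

The learner also knows a distribution $\mu$ on ingress packets: it can sample from $\mu$ and compute $\mu(x)$ in polynomial time. It probes only packets with $\mu(x)>0$.

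**Definition 2.2 (Model).** A *model* is a sequence of circuits $\hat R_1,\dots,\hat R_d$, each mapping a packet to a list of successors. Its paths use $\hat R_i$ at hop $i$. It is *correct on $x$* if its set of paths from $x$ equals $\mathsf{probe}(x)$.

A circuit can be written as a dup-free NetKAT program with one scratch field per gate, cleared on exit. A model is therefore a NetKAT program of polynomially related size over additional fields.

## 3 Tame Traffic

Let $\Sigma$ be an alphabet and let $\psi:\Sigma^h\to\mathbb R$. We write $\|\psi\|^2=\sum_z\psi(z)^2$. For $0\le i\le h$, let $\psi^{(i)}$ be the $\Sigma^i\times\Sigma^{h-i}$ matrix with entries $\psi(uv)$. The *width* of $\psi$ is the largest rank of these matrices. Functions of one packet use $\Sigma=\{0,1\}$. Functions of two packets use $\Sigma=\{0,1\}^2$ and read both packets in parallel.

We use three elementary facts about rank. Width is subadditive. It is submultiplicative under pointwise products. Finally, $\alpha\mapsto\sum_\beta\psi(\alpha,\beta)$ has width at most that of $\psi$.

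**Lemma 3.1.** *The relation $R$ has width at most $2s^2$.*

For a set $X$ of ingress packets, the *load* of $X$ at hop $j$ is
$$\mathsf{load}^X_j(\alpha)=\mu\{x\in X:\alpha\in R^j(x)\}.$$

**Definition 3.2 (Tame Traffic).** Let $\kappa$ be a positive integer. A *$\kappa$-cover* of a function $\nu:\mathsf{Pk}\to\mathbb R_{\geq0}$ is a function $\psi\ge0$ such that
$$\nu\le\psi^2,\qquad \|\psi\|^2\le\kappa,\qquad \operatorname{width}(\psi)\le\kappa .$$
A set $X$ is *$\kappa$-tame* if $\mathsf{load}^X_j$ has a $\kappa$-cover for each $0\le j<d$. The traffic is $\kappa$-tame if the set of all ingress packets is.

**Proposition 3.3.** *The traffic is $\kappa$-tame in each of the following cases.*

1. *(Few rewrite patterns.) The distribution $\mu$ is a mixture of $q$ distributions with independent bits. There are $n$ partial assignments of constants to header bits such that, for every ingress packet $x$ and $j<d$, every packet in $R^j(x)$ is $x$ overwritten by one of them. Then $\kappa=(nq)^2$ suffices.*
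2. *(Little merging.) The distribution $\mu$ is uniform on at least $2^h/n$ packets, and at most $n'$ ingress packets reach any one packet at any one hop. Then $\kappa=nn'$ suffices.*
3. *(Small diagrams.) Each load is bounded above by a function of total mass at most $n$ that has a multi-terminal BDD with at most $n$ nodes in the given bit order. Then $\kappa=n$ suffices.*

Case 1 includes all networks that change only the location of a packet, whatever their filters and routes. It also includes address translation and tagging with polynomially many combinations of written constants. Case 2 allows invertible rewriting of arbitrarily many bits. Case 3 says that if an operator who knew the network could store its loads in small decision diagrams, then the traffic is tame. None of the three bounds involves $d$.

**Example 3.4.** Take a line of $n$ switches and fields $f_1,\dots,f_n,g_1,\dots,g_n$, each uniform on $\lceil\log_2 n\rceil$ bits. Switch $i$ drops the packet when $f_i=g_i=0$. At least a $1-1/n$ fraction of the packets survive. The set of survivors has width at least $2^n$, because its matrix at the cut after $f_n$ contains the set-disjointness matrix. Nevertheless the traffic is $1$-tame, since each load lies below the uniform distribution on headers at the current switch. A cover can thus be exponentially smaller than the load it covers.

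## 4 Fitting a Single Hop

We first learn a function that can be sampled and evaluated, but whose support may be both complicated and exponentially sparse.

### 4.1 Background

A *train* (a tensor train, or matrix product state) is a function
$$F(z)=A_1(z_1)A_2(z_2)\cdots A_h(z_h)$$
given by rational matrices, where the first matrices have one row and the last have one column. A sum of trains is a train, by taking block matrices. For $S_1,\dots,S_h\subseteq\Sigma$,
$$\sum_{z\in S_1\times\dots\times S_h}F(z)^2=\prod_{i=1}^h\ \sum_{\sigma\in S_i}A_i(\sigma)\otimes A_i(\sigma).\tag{1}$$
So we can compute the mass of $F^2$ on a product set in polynomial time, and sample from it letter by letter. The same holds for the squared norm of a row-valued train, whose last matrices may have several columns.

**Definition 4.1 (Access).** *$M$-access* to $\xi:\Sigma^h\to\mathbb Q$ consists of two procedures. One evaluates $\xi$. The other returns each $z$ with probability $\xi(z)^2/M$, and otherwise reports failure.

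We allow coins with rational biases, which fair coins simulate with exponentially small error.

### 4.2 The Fitting Algorithm

Suppose the signs of a target $\xi$ agree with those of an unknown function $\Psi$ of small width. We want a train $F$ that has the sign of $\xi$ and at least half its magnitude. The points where this fails form the set
$$\mathsf{Miss}(F,\xi)=\{z:\xi(z)\neq0\text{ and }F(z)/\xi(z)<1/2\}.$$
Write $\sigma=\operatorname{sign}\xi\in\{-1,0,1\}$ and $t_+=\max(t,0)$. The *residual* of $F$ is
$$\varphi_F=\sigma\cdot(|\xi|-\sigma F)_+ .$$
Overshooting costs nothing, and neither do values outside the support of $\xi$. The algorithm repeatedly adds a train that correlates with the residual. It uses the procedure $\mathsf{sweep}$ of Lemma 4.2.

> **Algorithm $\mathsf{fit}(\xi,w,\gamma)$.** Start with $F=0$ and repeat:
> 1. Set $U\leftarrow\mathsf{sweep}(\varphi_F,w,\gamma)$.
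> 2. By sampling, find a rational vector $y$ with $\|y-U^{\mathsf T}\varphi_F\|\le\gamma/8$.
> 3. If $\|y\|\le\gamma/2$, return $F$. Otherwise set $F\leftarrow F+Uy$.

### 4.3 Correctness of the Fitting Algorithm

In both lemmas $|\Sigma|\le4$ and $0<\gamma<1$. The conclusion holds with probability at least $1-\delta$, and the number of access calls and other steps is polynomial in $h,w,M,1/\gamma,1/\delta$ and the bit length of the values.

The first lemma finds a small space that detects every correlation with a function of small width.

**Lemma 4.2.** *Given $M$-access to $\varphi$ with $\|\varphi\|\le1$, a procedure $\mathsf{sweep}(\varphi,w,\gamma)$ returns a row-valued train $U$ of size $\operatorname{poly}(h,w,1/\gamma)$. As a matrix with rows indexed by $\Sigma^h$, it has operator norm at most $1$. Every $\Psi$ of width at most $w$ satisfies*
$$\langle\Psi,\varphi\rangle\le\big(\|U^{\mathsf T}\varphi\|+\gamma/4\big)\|\Psi\|.$$

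**Lemma 4.3.** *Given $M$-access to $\xi$ with $\|\xi\|\le1$, the procedure $\mathsf{fit}(\xi,w,\gamma)$ returns a train $F$ of size $\operatorname{poly}(h,w,1/\gamma)$ with $\|F\|\le4/\gamma$. Every $\Psi$ of width at most $w$ with $\Psi\xi\ge0$ pointwise satisfies*
$$\sum_{z\in\mathsf{Miss}(F,\xi)}|\Psi(z)\xi(z)|\le2\gamma\|\Psi\|.$$

The parameter $M$ affects the running time, but not the bounds on the size and norm of $F$. This will keep the cost of one hop from being passed on to the next.

## 5 Steering Packets to an Interior Hop

Fix $0\le j<d$ and suppose that $j$ hops have been learned. To query the next hop on a packet $\beta$, we need an ingress packet $x$ with $\beta\in R^j(x)$.

### 5.1 Partial Models

A *partial model with budget $B\ge1$* consists of circuits $\hat R_1,\dots,\hat R_j$ and *guides* $c_1,\dots,c_j:\mathsf{Pk}^2\to\mathbb Q_{\ge0}$. Each guide is a multiple of the square of a train and has total mass at most $B$. Put
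$$\mathsf{in}_0=\mu,\qquad \mathsf{in}_i(\beta)=\sum_\alpha c_i(\alpha,\beta)\quad(1\le i\le j).$$
By (1), we can evaluate $\mathsf{in}_i$, sample from it, and sample $\alpha$ in proportion to $c_i(\alpha,\beta)$.

**Definition 5.1 (Tracked Set).** A set $Y$ of ingress packets is *tracked through hop $j$* if, for all $x\in Y$, $i<j$ and $\alpha\in R^i(x)$,
$$\hat R_{i+1}(\alpha)=R(\alpha)\qquad\text{and}\qquad c_{i+1}(\alpha,\beta)\ge\mathsf{load}^Y_i(\alpha)\ \text{ for all }\beta\in R(\alpha).$$

Subsets of tracked sets are tracked. The definition says nothing about other packets. In particular, a guide may put almost all of its mass on transitions that never occur.

### 5.2 The Backtracking Walk

Following the guides backwards from $\beta$ can go wrong at every hop, so we let the walk undo its choices.

A *candidate* for $\beta$ is a sequence $(\alpha_i,\dots,\alpha_j)$, with $0\le i\le j$ and $\alpha_j=\beta$, such that:

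- $\alpha_t\in\hat R_t(\alpha_{t-1})$ for $i<t\le j$;
- for each $t\le j$, the circuits $\hat R_{i+1},\dots,\hat R_t$ produce at most $N$ paths from $\alpha_i$.

Both conditions can be checked in polynomial time by running the circuits forward and stopping when the count exceeds $N$. Deleting the first packet of a candidate with $i<j$ gives a candidate. The candidates therefore form a tree with root $(\beta)$.

> **Algorithm $\mathsf{walk}(\beta)$.** Fail if $\mathsf{in}_j(\beta)=0$. Otherwise start at the root. At $\pi=(\alpha_i,\dots,\alpha_j)$, choose one of the following moves in proportion to its weight.
> - *Retract* (if $i<j$), with weight $c_{i+1}(\alpha_i,\alpha_{i+1})$. Delete $\alpha_i$.
> - *Extend* (if $i>0$), with weight $\mathsf{in}_i(\alpha_i)$. Draw $\alpha$ in proportion to $c_i(\alpha,\alpha_i)$. Prepend it if the result is a candidate, and otherwise stay.
> - *Test* (if $i=0$), with weight $\mu(\alpha_0)$. Succeed if $\pi\in\mathsf{probe}(\alpha_0)$, and otherwise stay.
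>
> Fail when a move that does not succeed ends at the root.

A successful walk has seen a real path of length $j<d$ that ends in $\beta$. The same probe reveals $R(\beta)$.

### 5.3 Correctness of the Walk

Define
$$C(\beta)=\mathsf{in}_j(\beta)\cdot\Pr[\mathsf{walk}(\beta)\text{ succeeds}].$$
The next lemma is the key step. It bounds the tracked load by a function whose mass does not depend on $B$.

**Lemma 5.2.** *We have $\sum_\beta C(\beta)\le N$. If $Y$ is tracked through hop $j$, then $C(\beta)\ge\mathsf{load}^Y_j(\beta)/d$ for every $\beta$.*

Individual walks may be very long, but truncating them changes $C$ little in total.

**Lemma 5.3.** *For $0<\theta<1$ there is a randomized procedure that, given $\beta$, returns a number $\hat C(\beta)\in[0,\mathsf{in}_j(\beta)]$, and also returns $R(\beta)$ if $\hat C(\beta)>0$. Its time is polynomial in the size of the partial model and in $h,d,N,B,1/\theta,\log(1/\delta)$. If it is run once, independently, for every $\beta$, then with probability at least $1-\delta$,*
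$$\hat C\le C\qquad\text{and}\qquad\sum_\beta\big(C(\beta)-\hat C(\beta)\big)\le\theta.$$

The learner computes $\hat C(\beta)$ on demand and caches the result. This is equivalent to drawing the whole table in advance, so we treat $\hat C$ as a fixed function.

## 6 Learning Networks

### 6.1 Encoding Successor Sets

The fitting algorithm learns signs, so we encode $R(\alpha)$ by signs. Read packets as integers. A *feature* is a tuple $f=(P,r,t,e)$, where $P$ is one of the first $Nh$ primes, $0\le r<P$, $1\le t\le h$, and $e\in\{0,1\}$. Let
$$n_f(\alpha)=\#\{\beta\in R(\alpha):\beta\equiv r\ (\mathrm{mod}\ P),\ \beta_t=e\},\qquad y_f=\operatorname{sign}(2n_f-1).$$
Let $P_{\max}$ be the largest of these primes. Both $P_{\max}$ and the number of features are polynomial in $Nh$.

**Lemma 6.1.** *Each $n_f$ has width at most $2s^2P_{\max}$. A polynomial-time procedure $\mathsf{decode}$ recovers $R(\alpha)$ from the signs $(y_f(\alpha))_f$.*

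### 6.2 The Network Learning Algorithm

Let $H$ be the number of features plus one, and set
$$w=\kappa(2s^2P_{\max}+1),\qquad\gamma=\frac{\varepsilon}{24HN^2d^2\kappa},\qquad\theta=\frac{\varepsilon}{4d^2},\qquad B=\frac{512\,dN^2}{\gamma^2}.$$

> **Algorithm $\mathsf{learn}$.** For $j=0,\dots,d-1$:
> 1. Apply Lemma 5.3 to the current partial model. Let $a(\alpha)$ be the largest integer power of two with $N^2a(\alpha)^2\le\hat C(\alpha)$, or $0$ if $\hat C(\alpha)=0$.
> 2. Set $F\leftarrow\mathsf{fit}(\xi,w,\gamma)$ for $\xi(\alpha,\beta)=a(\alpha)R(\alpha,\beta)$. Put $c_{j+1}=32\,dN^2F^2$.
> 3. For each feature $f$, set $F_f\leftarrow\mathsf{fit}(a\,y_f,w,\gamma)$.
> 4. Put $\hat R_{j+1}(\alpha)=\mathsf{decode}\big((\operatorname{sign}F_f(\alpha))_f\big)$.
>
> Return $\hat R_1,\dots,\hat R_d$.

### 6.3 Correctness of the Network Learner

**Theorem 6.2.** *Consider a stateless network with $h$ header bits, a transfer function of SPP size at most $s$, and fan-out at most $N$ up to horizon $d$. Let $\mu$ be a known ingress distribution. Given these bounds, $\kappa$, and $\varepsilon,\delta\in(0,1)$, the algorithm $\mathsf{learn}$ uses only ingress probes and runs in time*
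$$\operatorname{poly}(h,s,N,d,\kappa,1/\varepsilon,1/\delta).$$
*With probability at least $1-\delta$, every $\kappa$-tame set $X$ satisfies*
$$\mu\{x\in X:\text{the returned model is not correct on }x\}\le\varepsilon.$$
*In particular, if the traffic is $\kappa$-tame, the model has error at most $\varepsilon$ under $\mu$.*

The algorithm is not told $X$. If only part of the traffic is tame, that part is still learned.

*Proof.* Give each of the $d(H+1)$ uses of Lemmas 4.3 and 5.3 failure probability $\delta/(d(H+1))$, and abort any call that exceeds its time bound. Assume that all of them succeed. This event does not depend on $X$.

*The calls are valid and efficient.* Suppose that the partial model at the start of round $j$ has budget $B$, as it does for $j=0$. By Lemmas 5.2 and 5.3, $\|a\|^2\le\sum_\alpha C(\alpha)/N^2\le1/N$. Hence $\|a\,y_f\|\le1$ and $\|\xi\|\le1$. These targets can be evaluated, because $R(\alpha)$ is known whenever $a(\alpha)>0$.

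To sample, draw $\alpha$ with probability $\mathsf{in}_j(\alpha)/B$ and keep it with probability $a(\alpha)^2/\mathsf{in}_j(\alpha)\le1$. This gives $B$-access to $a\,y_f$. For $\xi$, also draw an index in $\{1,\dots,N\}$ and take the successor with that index, failing if there is none. This gives $NB$-access.

By Lemma 4.3, the new guide has mass at most $32dN^2(4/\gamma)^2=B$. So the budget is preserved, and the size bound on the trains is the same in every round. The total time is therefore polynomial.

*The error.* Fix a $\kappa$-tame set $X$. We construct sets $Y_0\supseteq\dots\supseteq Y_d$ such that $Y_j$ is tracked through hop $j$ and $\mu(Y_j\setminus Y_{j+1})\le\varepsilon/d$. Let $Y_0=\{x\in X:\mu(x)>0\}$.

Given $Y_j$, put $g=\mathsf{load}_j^{Y_j}$ and write $g(E)=\sum_{\alpha\in E}g(\alpha)$. Let $\psi$ be a $\kappa$-cover of $\mathsf{load}^X_j$, so that $g\le\psi^2$. Define three kinds of bad packets:
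$$\begin{aligned}
E_0&=\{\alpha:8dN^2a(\alpha)^2<g(\alpha)\},\\
E_1&=\{\alpha:(\alpha,\beta)\in\mathsf{Miss}(F,\xi)\text{ for some }\beta\},\\
E_f&=\mathsf{Miss}(F_f,a\,y_f).
\end{aligned}$$
On $E_0$ we have $\hat C\le4N^2a^2<g/(2d)$, whereas $C\ge g/d$ by Lemma 5.2. So $g<2d(C-\hat C)$ on $E_0$, and Lemma 5.3 gives
$$g(E_0)\le2d\theta=\varepsilon/(2d).$$
Outside $E_0$ we have
$$g=\sqrt g\cdot\sqrt g\le\sqrt{8d}\,N\,a\,\psi.\tag{2}$$

Apply Lemma 4.3 to $F$ with $\Psi(\alpha,\beta)=\psi(\alpha)R(\alpha,\beta)$, and to $F_f$ with $\Psi=\psi\cdot(2n_f-1)$. By Lemmas 3.1 and 6.1, each $\Psi$ has width at most $w$. Each has norm at most $2N\sqrt\kappa$. Each has a nonnegative product with its target, and satisfies $|\Psi|\ge\psi(\alpha)$ wherever that target is nonzero. So if $E$ is $E_1$ or one of the $E_f$, then
$$\sum_{\alpha\in E}a(\alpha)\psi(\alpha)\le4\gamma N\sqrt\kappa.$$
By (2),
$$g(E\setminus E_0)\le12\gamma N^2\sqrt{d\kappa}\le\frac{\varepsilon}{2dH}.$$
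There are $H$ such sets, so all bad packets together have $g$-mass at most $\varepsilon/d$.

Let $Y_{j+1}$ consist of the $x\in Y_j$ for which $R^j(x)$ contains no bad packet. A union bound gives $\mu(Y_j\setminus Y_{j+1})\le\varepsilon/d$.

Take $x\in Y_{j+1}$ and $\alpha\in R^j(x)$. Then $g(\alpha)\ge\mu(x)>0$ and $\alpha\notin E_0$, so $a(\alpha)>0$. Since $\alpha$ lies in no $E_f$, all its signs are predicted correctly, and $\hat R_{j+1}(\alpha)=R(\alpha)$. Since $\alpha\notin E_0\cup E_1$, every $\beta\in R(\alpha)$ satisfies
$$c_{j+1}(\alpha,\beta)\ge8dN^2a(\alpha)^2\ge g(\alpha)\ge\mathsf{load}_j^{Y_{j+1}}(\alpha).$$
Thus $Y_{j+1}$ is tracked through hop $j+1$.

Finally, the model is correct on $Y_d$, and $\mu(X\setminus Y_d)\le\varepsilon$. ∎

## 7 Limits of Learning from Probes

Throughout this section we take $\varepsilon=1/8$ and $\delta=1/3$ unless stated otherwise.

### 7.1 Untame Traffic and Hidden States Are Hard

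We assume a family of pseudorandom functions $\{0,1\}^\lambda\to\{0,1\}$ that is computable in $\mathsf{NC}^1$ and secure against polynomial-time algorithms with oracle access. Such a family exists under the decisional Diffie–Hellman assumption [20].

**Theorem 7.1.** *Under this assumption there is a constant $c_0$ with the following property. Fix $c>0$ and any learner with the time bound and guarantee of Theorem 6.2. For all large $\lambda$, there is a unicast network with $h,s,d\le\lambda^{c_0}$ and $\kappa$-tame traffic, where $\lambda^c\le\kappa<2\lambda^c$, on which the learner's worst-case number of probes exceeds $\kappa/2$.*

Since $c$ is arbitrary, no such learner uses only $(hsd)^{O(1)}\kappa^{1-\eta}$ probes, for any fixed $\eta>0$.

A symbolic NetKAT automaton [18] carries a control state in addition to the packet, and has an SPP for each pair of states. The state does not appear in traces. Probes and loads are defined from its traces as before.

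**Theorem 7.2.** *Under the same assumption, Theorem 6.2 does not extend to symbolic NetKAT automata with five states. This holds even for $N=\kappa=1$, and even if the model may be any circuit that predicts traces.*

### 7.2 Finding SPP Models Is NP-hard

**Theorem 7.3.** *Suppose that a randomized learner has the time bound and guarantee of Theorem 6.2 for every $\varepsilon$, when $N=1$ and $d=3$. If it returns each $\hat R_i$ as an SPP in the given field order, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Moeller et al. [18] show that finding a smallest SPP consistent with given examples is NP-hard. Theorem 7.3 allows probes, errors, and any polynomial increase in size.

## 8 Practical Concerns

*Observations.* A probe must report the whole header at each hop, including for packets that are later dropped. This requires telemetry or mirroring, and is more than ordinary `traceroute` provides.

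*Rare packets.* The guarantee is relative to $\mu$. Without an equivalence oracle some such restriction is unavoidable, since a rule that affects one unknown header takes $\Omega(2^h)$ probes to find. Header classes of special interest can be given their own components in $\mu$, as in Proposition 3.3(1).

*Parameters and cost.* If $s$ and $\kappa$ are unknown, one can double a common guess until the model passes a test on fresh samples. The polynomial in Theorem 6.2 has high degree, and the algorithm has not been implemented. Verifying the learned circuits may also cost more than verifying an SPP.

## 9 Related Work

To our knowledge, Theorem 6.2 is the first guarantee for learning multi-hop NetKAT networks from probes alone that is polynomial in both the header length and the number of hops.

**Learning NetKAT and decision diagrams.** The closest work is that of Moeller et al. [18]. Their learners are exact and handle hidden states, using equivalence queries. Polynomial query learners are known for OBDDs [14] and multiplicity automata [9], and symbolic automata can be learned through learners for their predicates [5]. These algorithms assume that arbitrary inputs can be queried. Automatic test packet generation [25] steers packets to interior rules, but starts from a known configuration.

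**Learning tensor trains.** The sweep in Lemma 4.2 follows Oseledets [21] and Cramer et al. [11]. Bakshi et al. [7, Theorem B.2] showed that such a sweep learns matrix product states agnostically and improperly from copies of a quantum state; see also [6, 10]. Lemma 4.2 is a classical counterpart, based on length-squared sampling [13, 24]. Lemma 4.3 combines it with gradient boosting [12], in the spirit of Jackson's DNF learner [15]. We use the result both as a predictor and as a samplable upper bound on the load.

**Backtracking walks.** The walk of Section 5 descends from that of Sinclair and Jerrum [23]. Rohatgi et al. [22] use their idea to stop the errors of a learned value function from compounding in language generation. Our guides are only upper bounds, valid on an unknown part of the traffic. We also use the success probability of the walk as the training target for the next guide, which is what keeps the budget fixed.

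**Hardness.** Theorems 7.1 and 7.2 adapt the repeated-input reductions of Kearns and Valiant [16] and Angluin and Kharitonov [4]. Theorem 7.3 uses graph products in the manner of Alekhnovich et al. [1].

## 10 Conclusion

We showed that stateless NetKAT networks can be learned approximately from ingress probes, in time polynomial in their symbolic size, depth and fan-out, the inverse error, and the tameness parameter of their traffic. Under a standard cryptographic assumption, the polynomial dependence on that parameter cannot be removed.

Three extensions remain open. Can the learner work with samples from an unknown ingress distribution? Can covers be replaced by arbitrary small hidden Markov models? Can drops be predicted when dropped packets leave no trace?

## A Omitted Proofs

### A.1 Width and Tameness

**Proof of Lemma 3.1.** Consider a cut at the start of, or inside, a field $f$. The earlier fields lead to a node of the SPP, or to an all-zero row. Suppose the node has $e$ keys for $f$, with $e=0$ if it skips $f$. The row is then determined by three things: which key prefix, if any, equals the part of $\alpha.f$ read so far; the same for $\beta.f$; and whether these two parts are equal. This gives at most $2(e+1)^2$ rows per node. Summing over the nodes gives at most $2s^2$ distinct nonzero rows. ∎

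**Proof of Proposition 3.3.** (1) Overwriting bits by constants preserves the independence of the bits. So each load is at most $\nu_1+\dots+\nu_{nq}$, where the $\nu_t$ are the images of the $q$ components under the $n$ assignments. Each $\sqrt{\nu_t}$ has width $1$ and norm $1$. Hence $\sum_t\sqrt{\nu_t}$ is an $(nq)^2$-cover.

(2) Each load is at most $nn'2^{-h}$. The square root of this constant is an $nn'$-cover.

(3) Take square roots at the leaves of the diagram. The result has width at most $n$, because the node reached after a prefix determines its row. ∎

### A.2 Correctness of Fitting

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**Proof of Lemma 4.2.** Let $\tau=\gamma/(8hw)$ and $r=\lceil4/\tau^2\rceil$. We build row-valued trains $U_i$ on $\Sigma^i$, with at most $r$ columns and $\|U_i\|\le1$. Start with $U_0=(1)$. At step $i$, put
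$$V=U_{i-1}\otimes I_\Sigma,\qquad\Phi=V^{\mathsf T}\varphi^{(i)},\qquad G=\Phi\Phi^{\mathsf T}.$$
The matrix $G$ is positive semidefinite, of order at most $4r$ and trace at most $1$.

*Estimating $G$.* Write $V(u)$ for row $u$ of $V$, and let $\rho=\|V\|_{\rm F}^2\le4r$. If $\rho=0$, then $G=0$. Otherwise draw $uv$ from the sampler for $\varphi$, where $u\in\Sigma^i$. Independently, use (1) to draw $u'$ with probability $\|V(u')\|^2/\rho$. Set
$$Z=\frac{M\rho\,\varphi(u'v)}{\varphi(uv)\,\|V(u')\|^2}\;V(u)^{\mathsf T}V(u'),$$
and set $Z=0$ if the sampler fails. Then
$$\begin{aligned}
\mathbb E Z&=\sum_{u,u',v}\varphi(uv)\varphi(u'v)\,V(u)^{\mathsf T}V(u')=G,\\
\mathbb E\|Z\|_{\rm F}^2&\le M\rho\sum_u\|V(u)\|^2\sum_{u',v}\varphi(u'v)^2\le M\rho^2.
\end{aligned}$$
Average $O(hMr^2/(\tau^4\delta))$ samples and symmetrize. By Chebyshev's inequality, the result $\hat G$ satisfies $\|\hat G-G\|\le\tau^2/2$ with probability at least $1-\delta/h$.

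*Truncating.* Take orthonormal eigenvectors of $\hat G$ with eigenvalues above $\tau^2$ as the columns of a matrix $A$. Use one zero column if there are none. By Weyl's inequality and the trace bound, there are at most $2/\tau^2$ such eigenvectors. With $\Pi=I-AA^{\mathsf T}$ we have $\|\Pi\hat G\Pi\|\le\tau^2$.

We carry this out with an eigendecomposition of inverse-polynomial accuracy, then round and scale down slightly. This yields, in polynomial time, a rational $A$ with at most $r$ columns and entries of $O(\log(1/\tau))$ bits such that
$$\|A\|\le1,\qquad\|\Pi\hat G\Pi\|\le2\tau^2.$$
Only these properties are used. They imply $\|\Pi\|\le1$, and so
$$\|\Pi\Phi\|^2=\|\Pi G\Pi\|\le4\tau^2.$$
Set $U_i=VA$.

*Loss of correlation.* Fix $\Psi$ of width at most $w$, and let
$$t_i=\langle U_i^{\mathsf T}\Psi^{(i)},\,U_i^{\mathsf T}\varphi^{(i)}\rangle.$$
The matrix $\Psi'=V^{\mathsf T}\Psi^{(i)}$ has rank at most $w$ and Frobenius norm at most $\|\Psi\|$. Its nuclear norm is therefore at most $\sqrt w\,\|\Psi\|$. The matrices $\Psi'$ and $\Phi$ arise from $U_{i-1}^{\mathsf T}\Psi^{(i-1)}$ and $U_{i-1}^{\mathsf T}\varphi^{(i-1)}$ by the same rearrangement of entries. Hence
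$$t_{i-1}-t_i=\langle\Psi',\Phi\rangle-\langle\Psi',AA^{\mathsf T}\Phi\rangle=\langle\Psi',\Pi\Phi\rangle\le2\tau\sqrt w\,\|\Psi\|.$$
Return $U=U_h$. We have $t_0=\langle\Psi,\varphi\rangle$ and $t_h\le\|\Psi\|\,\|U^{\mathsf T}\varphi\|$. Summing over $i$ proves the lemma, since $2h\tau\sqrt w\le\gamma/4$. ∎

**Proof of Lemma 4.3.** First assume that every sweep and every estimate succeeds. For all real $t,u$ we have $(t-u)_+\le|t_+-u|$. Hence $\|\varphi_{F+\Delta}\|\le\|\varphi_F-\Delta\|$ for every $\Delta$. In a round that updates $F$ we have $\|y\|>\gamma/2$, and so
$$\begin{aligned}
\|\varphi_{F+Uy}\|^2&\le\|\varphi_F\|^2-2\langle U^{\mathsf T}\varphi_F,y\rangle+\|y\|^2\\
&\le\|\varphi_F\|^2-\|y\|^2+\tfrac\gamma4\|y\|\\
&\le\|\varphi_F\|^2-\tfrac\gamma4\|y\|.
\end{aligned}$$
Initially $\|\varphi_0\|=\|\xi\|\le1$. Thus $\|\varphi_F\|\le1$ throughout, and the norms of the vectors $y$ used in updates sum to at most $4/\gamma$. It follows that $\|F\|\le4/\gamma$ throughout and that there are at most $8/\gamma^2$ updates.

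At termination, $\|U^{\mathsf T}\varphi_F\|\le5\gamma/8$. Lemma 4.2 gives $\langle\Psi,\varphi_F\rangle\le\gamma\|\Psi\|$. Every term of this inner product is nonnegative, because $\Psi\xi\ge0$. On $\mathsf{Miss}(F,\xi)$ we have $|\varphi_F|>|\xi|/2$. The claimed inequality follows.

It remains to implement a round. We can evaluate $\varphi_F$, and $\varphi_F^2\le2\xi^2+2F^2$. Let
$$M'=2M+2\|F\|^2\le2M+32/\gamma^2.$$
With probability $2M/M'$ run the sampler for $\xi$, and otherwise sample in proportion to $F^2$. Keep the result $z$ with probability $\varphi_F(z)^2/(2\xi(z)^2+2F(z)^2)$. This gives $M'$-access to $\varphi_F$.

For $z$ from this sampler, consider the vector $M'U(z)^{\mathsf T}/\varphi_F(z)$, taken to be zero on failure. Its mean is $U^{\mathsf T}\varphi_F$, and its expected squared norm is at most $M'\|U\|_{\rm F}^2\le M'r$. Averaging polynomially many samples and rounding gives $y$, with bit length polynomial in $h,w,1/\gamma$. The size bound on $F$ follows. A union bound over the rounds gives the failure probability. ∎

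### A.3 Correctness of Steering

For each $\beta$, form an electrical network on the candidates for $\beta$ and one extra vertex, the *sink*.

- Join a candidate $(\alpha_{i-1},\alpha_i,\dots,\alpha_j)$ to its parent $(\alpha_i,\dots,\alpha_j)$ with conductance $c_i(\alpha_{i-1},\alpha_i)$.
- Join a candidate $(\alpha_0,\dots,\alpha_j)$ that is a real path to the sink, with conductance $\mu(\alpha_0)$.
- Give each candidate a loop carrying the weight of the moves that stay in place.

The total weight at $(\alpha_i,\dots,\alpha_j)$ is $\mathsf{in}_i(\alpha_i)$ plus the conductance to its parent, if it has one. The procedure $\mathsf{walk}(\beta)$ is the random walk on this network, stopped when it reaches the sink or returns to the root.

We use three standard facts about finite networks [17, Chapter 2].

- **Escape formula.** The weight of the root, times the probability of reaching the sink before returning, is the effective conductance between them.
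- **Thomson's principle.** If a flow of strength $g$ has energy $\mathcal E=\sum_e\mathrm{flow}(e)^2/\mathrm{conductance}(e)$, then the effective conductance is at least $g^2/\mathcal E$.
- **Return time.** The expected return time to a vertex is the total weight of its component divided by its own weight.

In particular, $C(\beta)$ is the effective conductance between the root and the sink.

**Proof of Lemma 5.2.** The effective conductance is at most the total conductance into the sink. Summed over $\beta$, this is at most the sum of $\mu(\alpha_0)$ over all real paths of length $j$ from ingress packets. That sum is at most $N$.

Now let $Y$ be tracked through hop $j$, and suppose $g=\mathsf{load}^Y_j(\beta)>0$. For each $x\in Y$ with $\beta\in R^j(x)$, choose one real path of length $j$ from $x$ to $\beta$. Up to length $j$, the model's paths from $x$ are the real ones. So the chosen path is a candidate. Send $\mu(x)$ units of flow from the root to this candidate and on to the sink.

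The flow on an edge to the sink is at most its conductance. The flow between $(\alpha_{i-1},\dots,\alpha_j)$ and its parent is at most $\mathsf{load}^Y_{i-1}(\alpha_{i-1})$. If this flow is positive, Definition 5.1 shows that it too is at most the conductance. So each edge contributes at most its flow to the energy. The edges form $j+1\le d$ layers, each carrying total flow $g$. The energy is thus at most $dg$, and Thomson's principle gives $C(\beta)\ge g/d$. ∎

**Proof of Lemma 5.3.** Let $W(\beta)$ be the total weight of the candidates for $\beta$. The conductances from a candidate $(\alpha_i,\dots,\alpha_j)$ to its children sum to at most $\mathsf{in}_i(\alpha_i)$. So $W(\beta)$ is at most twice the sum of $\mathsf{in}_i(\alpha_i)$ over its candidates. By the second condition on candidates, each pair $(i,\alpha_i)$ begins at most $N$ candidates, over all $\beta$ together. Therefore
$$\sum_\beta W(\beta)\le2N\sum_{i=0}^j\sum_\alpha\mathsf{in}_i(\alpha)\le2NdB.$$

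If $\mathsf{in}_j(\beta)=0$, return $\hat C(\beta)=0$. Otherwise, consider the network obtained by merging the sink with the root. Its total weight is at most $2W(\beta)$. Let $D$ be the weight of the merged vertex. An excursion from that vertex has expected length at most $2W(\beta)/D$. With probability $\mathsf{in}_j(\beta)/D$ it leaves from the root, and it is then distributed as $\mathsf{walk}(\beta)$. So $\mathsf{walk}(\beta)$ has expected length at most $2W(\beta)/\mathsf{in}_j(\beta)$.

Let $L=\lceil8NdB/\theta\rceil$, and let $p(\beta)$ be the probability of success within $L$ moves. By Markov's inequality,
$$0\le C(\beta)-\mathsf{in}_j(\beta)\,p(\beta)\le2W(\beta)/L.$$
Put $\eta=\theta/(4B)$. Run $\lceil\eta^{-2}(h+\ln(2/\delta))\rceil$ walks of at most $L$ moves each, and let $\hat p(\beta)$ be the fraction that succeed. Return
$$\hat C(\beta)=\mathsf{in}_j(\beta)\,(\hat p(\beta)-\eta)_+ .$$
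If this is positive, some walk succeeded and revealed $R(\beta)$.

By Hoeffding's inequality and a union bound, $|\hat p-p|\le\eta$ holds for all $2^h$ packets with probability at least $1-\delta$. In that case $\hat C\le C$, and
$$\sum_\beta\big(C(\beta)-\hat C(\beta)\big)\le\frac{4NdB}{L}+2\eta B\le\theta.\qquad∎$$

### A.4 Successor Sets

**Proof of Lemma 6.1.** The indicator of "$\beta\equiv r\pmod P$ and $\beta_t=e$" has at most $P$ distinct nonzero rows at each cut. Multiplying by $R$ and summing over $\beta$ gives the width bound.

To decode, consider each pair $(P,r)$. Its residue class contains exactly one element of $R(\alpha)$ if and only if, for every $t$, exactly one $e$ has $y_{(P,r,t,e)}(\alpha)=1$. In that case the values $e$ spell out the element, and we output it.

Every $\beta\in R(\alpha)$ is output. Indeed, the product of its differences from the other successors is nonzero and has absolute value below $2^{Nh}$. It therefore has fewer than $Nh$ distinct prime factors, so one of our primes separates $\beta$ from all other successors. ∎

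### A.5 Lower Bounds

By Barrington's theorem [8], a function in $\mathsf{NC}^1$ is computed by a sequence of polynomially many instructions. Each instruction reads one input bit and updates a five-valued state. By inserting idle instructions, we may assume that the input bits are read cyclically.

**Proof of Theorem 7.1.** Let $m=\lceil c\log_2\lambda\rceil$, and restrict the pseudorandom function to inputs $x0^{\lambda-m}$. For large $\lambda$, the restriction has a program that reads $x_1,\dots,x_m$ cyclically and whose length $\ell$ is bounded by a polynomial in $\lambda$ independent of $c$.

Use the fields $\mathsf{sw},x_1,\dots,x_m,z_1,\dots,z_\ell,\mathsf{out}$. At the ingress, $x$ is uniform and all other fields are zero. Each hop increments $\mathsf{sw}$. Hop $i\le m$ copies $x_i$ into every $z_t$ with $t\equiv i\pmod m$. Hop $m+1$ runs the program, with instruction $t$ reading $z_t$, and writes the result to $\mathsf{out}$.

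The SPP has size $O(m\ell)$. Each load is a distribution on $\kappa=2^m$ packets, so its square root is a $\kappa$-cover. A probe can be answered with one oracle call to the function.

Suppose the learner makes at most $\kappa/2$ probes for every key. Run it, rejecting if it exceeds its probe or time bound. Then compare its model with the oracle on all $\kappa$ inputs, and accept if the error is at most $1/8$. This takes polynomial time and accepts the pseudorandom function with probability at least $2/3$.

For a random function, each of at least $\kappa/2$ unprobed inputs is mispredicted independently with probability at least $1/2$. The test then accepts with probability $o(1)$. By pseudorandomness, the supposition holds for only finitely many $\lambda$. ∎

**Proof of Theorem 7.2.** Take a program of length $d$ for the pseudorandom function on all $\lambda$ bits. Use the fields $\mathsf{sw},x_1,\dots,x_\lambda,\mathsf{out}$, with $x$ uniform and the other fields zero at the ingress. Hop $t$ increments $\mathsf{sw}$ and applies instruction $t$ to the control state. The last hop also writes the result to $\mathsf{out}$.

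Each transition has an SPP of size $O(d)$. For $j<d$, the load is a distribution with independent bits, so $\kappa=1$. Again a probe costs one oracle call.

A polynomial-time learner would predict the function on a fresh uniform input with probability at least $\frac23\cdot\frac78=\frac7{12}$. For a random function this probability is at most $\frac12+o(1)$, contradicting pseudorandomness. ∎

**Proof of Theorem 7.3.** We use Zuckerman's theorem [26]: for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\eta}$.

Take a graph with $n$ vertices and an optimal coloring $\mathsf{col}$ with $\chi$ colors. We first show how to find a large independent set. We may assume that $n$ is a power of two, by giving some vertices one nonadjacent twin each. This preserves $\chi$ and costs at most a factor of two in the size of the set found.

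Let $t$ be a constant power of two, chosen below. Use the fields
$$\mathsf{sw},\ v_1,\dots,v_t,\ i,\ u,\ u',\ \mathsf{out},$$
where $i$ takes $t$ values and $v_1,\dots,v_t,u,u'$ are vertices. At the ingress, $\mathsf{sw}=\mathsf{out}=0$ and the other fields are uniform. The switches are $0$, $1$, $2$, and one switch for each triple $(i,u,u')$.

1. Switch $0$ forwards to switch $(i,u,u')$ if $\{u,u'\}$ is an edge containing $v_i$. Otherwise it drops the packet.
2. Switch $(i,u,u')$ forwards to switch $1$.
3. Switch $1$ sets $\mathsf{out}$ to $1$ if $\mathsf{col}(v_i)=\mathsf{col}(u)$, and to $0$ otherwise. It forwards to switch $2$.

In the first hop, the SPP reads the new value of $\mathsf{sw}$ first and then needs only a constant number of tests. In the third hop, it remembers the colors of $v_1,\dots,v_t$. Thus $s=O(n^2\chi^t)$, where constants may depend on $t$. Proposition 3.3(1) gives $\kappa=O(n^4)$.

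A packet that reaches switch $1$ gets $\mathsf{out}=1$ exactly when $v_i=u$. So probes can be answered without knowing the coloring.

Run the learner with $\varepsilon=1/(2tn^2)$. Its output has size $S=O((n^2\chi^t)^c)$ for some constant $c\ge2$ independent of $t$. If it succeeds, then at least half of the tuples $v=(v_1,\dots,v_t)$ are *good*, meaning that the model is correct on them for all $i,u,u'$.

In the SPP $\hat R_3$, read the pair $(1,2)$ for $\mathsf{sw}$, followed by $(v_1,v_1),\dots,(v_t,v_t)$. Group the good tuples by the node reached, counting rejection as one node. Suppose that $v$ and $v'$ are in the same group and that $v_i$ is adjacent to $v'_i$. With $u=v_i$ and $u'=v'_i$, both packets reach switch $1$, and they receive different values of $\mathsf{out}$. The SPP treats their remaining fields identically, so it is wrong on one of them. This is a contradiction.

Each coordinate projection of a group is therefore an independent set. The largest group has $\Omega(n^t/S)$ tuples, so one of its projections has size $\Omega(n/S^{1/t})$. For $t\ge8c$, this is $\Omega(n^{3/4}/\chi^c)$.

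We find such a set in randomized polynomial time by trying every value of $\chi$, repeating the learner, and keeping the largest projection that is independent. Repeatedly removing these sets colors the graph with $O(n^{1/4}\chi^c)$ colors, and never with more than $n$. If $\chi<n^{1/(2c)}$, the approximation ratio is $O(n^{3/4})$. Otherwise it is at most $n^{1-1/(2c)}$. Zuckerman's theorem now gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
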